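# The Margin–Sparsity Tradeoff in Switching Control of Linear Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much stability margin a networked control system can lose when its control network is made sparse. The plant consists of $N$ linear time-varying subsystems of bounded order, coupled in an arbitrary topology. Its coefficients are bounded, Lipschitz and known in advance, and it is uniformly stabilizable and detectable by centralized gains. The local controllers are linear, with fixed and sufficiently large bounds on order and gain. Their gains and links are updated at least $\tau$ apart, where $\tau$ lies between $1/N$ and a small constant. If $m$ links may be active at a time, with $m$ at least a constant multiple of $N$, then the best margin $\gamma$ that can be guaranteed satisfies $\log(1/\gamma)=\Theta(\tau N^2/m)$, up to an additive $O(\log N)$. The loss appears as peaking of the plant state, although the decay rate can be kept independent of $N$. For a family of time-invariant plants under time-invariant controllers of bounded order and unrestricted gain, we obtain the exponent $N^2/m$ up to logarithmic terms.

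## I. Introduction

In a networked control system, subsystems interact physically through a *plant network*, and their controllers exchange signals through a *control network*. Communication links are expensive, so a designer wants few of them. The closed loop must also tolerate disturbances and modeling errors.

Razeghi-Jahromi, Manaffam, Seyedi and Vosoughi [1], extending [2], designed sparse observer-controller networks for linear time-varying (LTV) plants of arbitrary topology. Their gains are bounded and are updated at discrete times, and their Lyapunov inequalities carry a margin $\gamma$. They closed by asking how this margin trades against sparsity. Their conditions are only sufficient, so they cannot distinguish a true limitation from a conservative certificate.

Related work falls into three groups. The first asks whether a given structure permits stabilization. This is decided by fixed modes [3] and their counterparts for periodic feedback [4], [5], which do not say how the margin scales with the network.

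The second group computes structured controllers, through quadratic invariance [6] or sparsity-promoting optimization [7]–[9]. Perturbation bounds show when a dense controller can be pruned safely [10]. See [11] for a recent survey.

The third group proves limitations. Control energy can grow exponentially when few nodes have actuators [12], [13], and disturbances can grow exponentially along vehicle strings with a prescribed architecture [14]. In our problem every node may have a sensor and an actuator, and the designer may place the links anywhere. To our knowledge, no matching bounds on the margin in terms of the number of links were known in this setting.

In this paper we prove such bounds. Consider LTV plants with bounded, Lipschitz, known coefficients that are uniformly stabilizable and detectable. Consider linear controllers with fixed, sufficiently large bounds on local order and gain, $m\gtrsim N$ links, and dwell time $\tau\in[1/N,\tau_0]$. The best margin $\gamma^\star$ that can be guaranteed obeys

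$$
c\,\frac{\tau N^2}{m}-C\log N\;\le\;\log\frac1{\gamma^\star}\;\le\;C\,\frac{\tau N^2}{m}+C\log N. \tag{1}
$$

For fixed $\tau$, therefore, $O(N)$ links always suffice for stability, but the margin may be exponentially small in $N$. A margin that is only polynomially small requires on the order of $N^2/\log N$ links in the worst case. Links and update rate can be exchanged for each other, since only $m/\tau$ appears in (1). We also show that exponential peaking occurs for time-invariant plants under time-invariant control, with no gain bound.

Our model differs from that of [1] in three ways:

- The observer in [1] uses its neighbors' estimates through the plant couplings, and these exchanges are not counted as links. We count every exchange.
- We hold all controller coefficients constant between updates, but do not require an observer structure.
- Our design uses a finite preview of the plant. Our impossibility result allows unlimited preview.

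The converse is a counting argument in the tradition of Shannon [15], made independent of numerical precision by Warren's theorem [16], [17]. We combine it with a volume estimate. Tracking volumes is familiar from data-rate theorems [18], and exposing a rotation-invariant matrix a few directions at a time is familiar from query lower bounds [19]. The design uses lifting [20] and maximal-volume selection [21]. Selecting $O(n)$ input samples for an $n$-state plant is also the idea behind sparse actuator scheduling [22].

## II. Notation and Problem Definition

### 1) Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\sigma_{\min}$ is the least singular value. The orthogonal projector onto a subspace $\mathcal W$ is $P_{\mathcal W}$. For an $N\times p$ matrix, $\operatorname{vol}X=\det(X^\top X)^{1/2}$. The transition matrix of $\dot x=A(t)x$ is $\Phi_A(t,s)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Sections III and V.

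### 2) Problem Definition

The $i$th of $N$ plants is

$$
\dot x_i=A_i(t)x_i+B_i(t)u_i+\sum_{j\ne i}H_{ij}(t)x_j,\qquad y_i=C_i(t)x_i. \tag{2}
$$

In aggregate, $\dot x=A(t)x+B(t)u$ and $y=C(t)x$, where $x\in\mathbb R^n$ and $A(t)$ includes the couplings. Fix an integer $\ell\ge2$.

**Assumption 1.** Each $x_i,u_i,y_i$ has dimension at most $\ell$. The functions $A(t),B(t),C(t)$ have norm at most $\ell$ and are $\ell$-Lipschitz.

**Assumption 2.** There are measurable, unstructured gains $K^\circ(t),M^\circ(t)$ of norm at most $\ell$ such that, for $t\ge s\ge0$,

$$
\|\Phi_{A+BK^\circ}(t,s)\|\le\ell e^{-(t-s)/\ell},\qquad \|\Phi_{A+M^\circ C}(t,s)\|\le\ell e^{-(t-s)/\ell}.
$$

Let $\mathcal P(N,\ell)$ be the set of such plants. Centralized observer-based control stabilizes them with constants independent of $N$.

The $i$th controller has a state $z_i\in\mathbb R^q$ and obeys

$$
\begin{bmatrix}\dot z_i\\u_i\end{bmatrix}=\sum_{j=1}^N\Theta_{ij}(t)\begin{bmatrix}z_j\\y_j\end{bmatrix},\qquad
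\Theta_{ij}=\begin{bmatrix}F_{ij}&M_{ij}\\K_{ij}&J_{ij}\end{bmatrix}. \tag{3}
$$

An active *link* is a pair $i\ne j$ with $\Theta_{ij}(t)\ne0$. The class $\mathcal C(m,q,\kappa,\tau)$ consists of the controllers (3) for which:

- at most $m$ links are active at any time;
- $\|\Theta_{ij}(t)\|\le\kappa$ for all $i,j,t$;
- the gains are constant on intervals $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\ge\tau$.

The gains, links and switching times may depend on the entire trajectory of the plant coefficients.

Let $\mathcal A(t)$ be the closed-loop matrix for $\xi=(x,z)$. Following [1], the *margin* $\gamma$ is the supremum of the numbers $\gamma'\ge0$ for which some locally Lipschitz $P(t)$ satisfies, almost everywhere,

$$
0\preceq P\preceq I,\qquad \dot P+\mathcal A^\top P+P\mathcal A+\gamma'I\preceq0. \tag{4}
$$

No structure is imposed on $P$.

The *peak* is $\Gamma=\sup_{t\ge s\ge0}\|\Phi_{xx}(t,s)\|$, where $\Phi_{xx}$ is the plant-to-plant block of $\Phi_{\mathcal A}$. It measures the response of the plant to a disturbance of its own state, and does not depend on the controller's coordinates.

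With $\bar a=\sup_t\|\mathcal A(t)\|$, we have

$$
\gamma\le2\bar a/\Gamma^2. \tag{5}
$$

Indeed, (4) with $\gamma'>0$ gives $\|\xi(t)\|^2\le2\bar a\int_t^\infty\|\xi\|^2\le2\bar a\|\xi(s)\|^2/\gamma'$ for $t\ge s$. Conversely,

$$
\|\Phi_{\mathcal A}(t,s)\|\le\Lambda e^{-\alpha(t-s)}\ \text{ for all }t\ge s\quad\Longrightarrow\quad\gamma\ge2\alpha/\Lambda^2, \tag{6}
$$

as follows by taking $P(t)=2\alpha\Lambda^{-2}\int_t^\infty\Phi_{\mathcal A}(r,t)^\top\Phi_{\mathcal A}(r,t)\,dr$.

Our objective is to determine

$$
\gamma^\star=\inf_{\mathcal P(N,\ell)}\ \sup_{\mathcal C(m,q,\kappa,\tau)}\gamma .
$$

## III. Limits of Sparse Switching Stabilization

We use a plant that is measured, mixed and actuated in turn. Let $\omega$ be the $1$-periodic function equal to $30t^2(1-t)^2$ on $[0,1]$. It is continuously differentiable and has integral one over a period.

Let $U_0,U_1,\dots$ be independent and Haar distributed on $SO(N)$. Write $U_k=e^{\Omega_k}$ with $\Omega_k$ skew-symmetric and $\|\Omega_k\|\le\pi$. The subsystems are scalar, and

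$$
\begin{array}{lll}
\dot x=0,&y=\omega x,&t\in[3k,3k+1),\\
\dot x=\omega\,((\log8)I+\Omega_k)x,&y=0,&t\in[3k+1,3k+2),\\
\dot x=\omega u,&y=0,&t\in[3k+2,3k+3).
\end{array} \tag{7}
$$

Every subsystem is uniformly completely controllable and observable. With $K^\circ=M^\circ=-(\log16)I$, both transition matrices in Assumption 2 have norm at most $16\cdot2^{-(t-s)/3}$. Hence every realization of (7) belongs to $\mathcal P(N,\ell_0)$ for an absolute constant $\ell_0$.

The first lemma says that an input chosen without knowledge of a random frame is very unlikely to shrink its volume by much. Throughout this section, $N\ge16$ and $\nu=2\lfloor N/8\rfloor$, so that $N/8\le\nu\le N/4$.

**Lemma 1.** *Let $\mathcal V,\mathcal W\subseteq\mathbb R^N$ be fixed subspaces with $\operatorname{codim}\mathcal V+\dim\mathcal W+2p\le N/2$. Let $Q$ be a uniformly random orthonormal $p$-frame in $\mathcal V$. For every fixed $V\in\mathbb R^{N\times p}$,*

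$$
\mathbb E\,\big[\operatorname{vol}P_{\mathcal W^\perp}(Q+V)\big]^{-\nu}\le2^{\nu p}.
$$

*Proof.* Denote the columns of $Q,V$ by $q_j,v_j$. The volume is the product over $j$ of the distances from $q_j+v_j$ to $\mathcal W+\operatorname{span}\{q_i+v_i:i<j\}$. The $j$th distance is at least $\|P_{\mathcal E_j}q_j\|$, where

$$
\mathcal E_j=\mathcal V\cap\big(\mathcal W+\operatorname{span}\{v_1,\dots,v_p,q_1,\dots,q_{j-1}\}\big)^\perp
$$

has dimension $d_1\ge N/2$. Given $q_1,\dots,q_{j-1}$, the vector $q_j$ is uniform on the unit sphere of a space of dimension $d_2\le N$ that contains $\mathcal E_j$.

A standard Gaussian vector $g$ in dimension $d>\nu$ has $\mathbb E\|g\|^{-\nu}=\prod_{i=1}^{\nu/2}(d-2i)^{-1}$, and its length and direction are independent. Therefore

$$
\mathbb E\big[\|P_{\mathcal E_j}q_j\|^{-\nu}\mid q_1,\dots,q_{j-1}\big]=\prod_{i=1}^{\nu/2}\frac{d_2-2i}{d_1-2i}\le4^{\nu/2}.
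$$

Taking conditional expectations for $j=p,\dots,1$ proves the claim. ∎

The next lemma passes from one controller to a whole family. The parameters may be arbitrarily ill-conditioned, so we discretize the graphs of the controllers. We use the following form of Warren's theorem [16], [17]: a list of $k$ real polynomials of degree at most $d\ge1$ in $D$ variables realizes at most $(8edk)^D$ sign vectors in $\{-,0,+\}^k$.

**Lemma 2.** *Let $\mathbf H$ be a random strictly lower triangular $\bar n\times\bar n$ matrix with $\|\mathbf H\|\le15$. Let*

$$
\mathcal G=\{\mathbf Q(\theta)/\chi(\theta):\theta\in\mathbb R^D,\ \chi(\theta)\ne0\}
$$

*be a fixed family of strictly lower triangular matrices, where $\chi$ and the entries of $\mathbf Q$ are polynomials of degree at most $d\ge1$. Let $0<\varepsilon\le1$, and suppose that $\Pr[\sigma_{\min}(I-\mathbf H-\mathbf G)\ge\varepsilon]\le\pi_0$ for each $\mathbf G\in\mathcal G$. Then*

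$$
\Pr\big[\exists\,\mathbf G\in\mathcal G:\ \sigma_{\min}(I-\mathbf H-\mathbf G)\ge36\varepsilon\big]\le\pi_0\,(Cd\bar n^4/\varepsilon)^D.
$$

*Proof.* The orthogonal projector onto the graph $\{(x,\mathbf Gx)\}$ is

$$
\Pi=\begin{bmatrix}\chi I\\\mathbf Q\end{bmatrix}(\chi^2I+\mathbf Q^\top\mathbf Q)^{-1}\begin{bmatrix}\chi I\\\mathbf Q\end{bmatrix}^\top.
$$

Its entries lie in $[-1,1]$. They have the form $f_{ab}/f$, where $f=\det(\chi^2I+\mathbf Q^\top\mathbf Q)>0$ and all degrees are at most $2d\bar n$.

Put $\delta=\varepsilon/(38\bar n)$. Apply Warren's theorem to the polynomials $f_{ab}-j\delta f$, for integers $|j|\le\lceil1/\delta\rceil$. They realize at most $(Cd\bar n^4/\varepsilon)^D$ sign vectors. Choose one representative in $\mathcal G$ for each sign vector that occurs with $\chi\ne0$. Equal sign vectors give projectors whose entries differ by at most $\delta$. Thus every $\mathbf G\in\mathcal G$ has a representative $\mathbf G'$ with $\|\Pi-\Pi'\|\le\varepsilon/19$.

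Suppose that $\sigma_{\min}(I-\mathbf H-\mathbf G)\ge36\varepsilon$. This matrix has determinant one, so $36\varepsilon\le1$. Let $\mathbf E=[\,I-\mathbf H,\ -I\,]$, which has norm at most $17$. For $w=(x,\mathbf Gx)$,

$$
\|w\|\le17\|x\|+\|\mathbf Ew\|\le\|\mathbf Ew\|/(2\varepsilon).
$$

If $w'$ is a unit vector in the graph of $\mathbf G'$, applying this to $w=\Pi w'$ gives

$$
\|\mathbf Ew'\|\ge2\varepsilon(1-\varepsilon/19)-17\varepsilon/19\ge\varepsilon.
$$

Hence $\sigma_{\min}(I-\mathbf H-\mathbf G')\ge\varepsilon$. The representatives do not depend on $\mathbf H$, so a union bound completes the proof. ∎

**Theorem 1.** *Let $N\ge16$, $m,q\ge0$, $\kappa\ge1$ and $0<\tau\le1$. With probability at least $1-2^{-cN^2}$, the plant (7) is such that every controller in $\mathcal C(m,q,\kappa,\tau)$ has*

$$
\log\Gamma\ge\frac{c\,\tau N^2}{(m+N)(q+1)^2}-C\log(N\kappa). \tag{8}
$$

*Proof.* Put $S=(m+N)(q+1)^2$ and $T=\lfloor c_0\tau N^2/S\rfloor$, where the absolute constant $c_0\le1$ is chosen below. If $T<\log_2(N\kappa)$, then (8) follows from $\Gamma\ge1$. Otherwise $T\ge1$, so $q\le N$ and $1/\tau\le N$. Each of $N,\kappa,q,1/\tau,T$ is then at most $2^T$.

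*Step 1: Sampling.* If the controller starts at rest, the states $x_k=x(3k)$ satisfy

$$
x_{k+1}=8U_kx_k+\sum_{j\le k}G_{kj}x_j,
$$

where

$$
G_{kj}=\int_{3k+2}^{3k+3}\!\int_{3j}^{3j+1}\omega(t)K(t)\Phi_F(t,s)M(s)\omega(s)\,ds\,dt. \tag{9}
$$

Index blocks by $0,\dots,T$. Let $\mathbf H$ have the blocks $8U_k$ in positions $(k+1,k)$, and let $\mathbf G$ have the blocks $G_{kj}$ in positions $(k+1,j)$. For $k\ge j$, block $(k,j)$ of $(I-\mathbf H-\mathbf G)^{-1}$ is $\Phi_{xx}(3k,3j)$. Thus

$$
\|(I-\mathbf H-\mathbf G)^{-1}\|\le(T+1)\Gamma. \tag{10}
$$

*Step 2: One fixed matrix $\mathbf G$.* Let $\mathbf G$ be any deterministic, strictly block lower triangular matrix. Set $p=\lfloor N/4\rfloor$, let $X_0$ consist of $p$ columns of the identity, and define

$$
X_{k+1}=8U_kX_k+V_k,\qquad V_k=\sum_{j\le k}G_{kj}X_j.
$$

Both $X_k$ and $V_k$ are determined by $U_0,\dots,U_{k-1}$. If $X_k$ has full column rank, write $X_k=Q_kR_k$ with $Q_k$ orthonormal. Then

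$$
\operatorname{vol}X_{k+1}=8^p\,\operatorname{vol}X_k\cdot\operatorname{vol}(U_kQ_k+V_kR_k^{-1}/8).
$$

Given the past, $U_kQ_k$ is a uniform frame. Lemma 1 shows inductively that full rank is preserved almost surely and that $\mathbb E(\operatorname{vol}X_T)^{-\nu}\le4^{-\nu pT}$.

If $\sigma_{\min}(I-\mathbf H-\mathbf G)\ge2^{-T}$, then $\|X_T\|\le2^T$, and so $\operatorname{vol}X_T\le2^{pT}$. Markov's inequality gives

$$
\Pr\big[\sigma_{\min}(I-\mathbf H-\mathbf G)\ge2^{-T}\big]\le2^{-\nu pT}\le2^{-N^2T/64}. \tag{11}
$$

*Step 3: Parameterizing the controllers.* At most $4T/\tau$ intervals of constancy meet $[0,3T]$. Define the *type* of a controller to be the number of these intervals, the integer parts of their starting times, and the set of active links on each. A controller of a given type is described on $[0,3T]$ by at most $D=\lfloor8ST/\tau\rfloor$ real numbers, namely its gains and switching times. There are at most $2^{CTD}$ types.

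The matrices $F,M,K$ have norm at most $N\kappa$. In (9), truncate the Peano–Baker series of $\Phi_F$ after order $d_0=\lceil17TN\kappa\rceil$. The tail has norm at most

$$
\sum_{j>d_0}\frac{(3TN\kappa)^j}{j!}\le2^{-d_0}.
$$

The resulting matrix $\widetilde{\mathbf G}$ therefore satisfies

$$
\|\mathbf G-\widetilde{\mathbf G}\|\le(T+1)(N\kappa)^22^{-d_0}\le2^{-T}.
$$

Within a type, the order of all switching times and integer breakpoints is fixed, and the integrands are polynomials in time between these points. The entries of $\widetilde{\mathbf G}$ are consequently polynomials of degree at most $2d_0+12$ in the $D$ parameters. These polynomials do not involve the $U_k$.

*Step 4: Union bound.* Apply Lemma 2 to each type, using (11), with $\varepsilon=2^{-T}$ and $\bar n=N(T+1)$. The probability that some $\widetilde{\mathbf G}$ has $\sigma_{\min}(I-\mathbf H-\widetilde{\mathbf G})\ge36\cdot2^{-T}$ is at most

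$$
2^{CTD-N^2T/64}\le2^{(8Cc_0-1/64)N^2T}.
$$

Here $C$ does not depend on $c_0$. For small $c_0$ the bound is at most $2^{-N^2T/128}$.

Outside this event, every controller in the class has $\sigma_{\min}(I-\mathbf H-\mathbf G)\le37\cdot2^{-T}$. By (10), $\Gamma\ge2^T/(37(T+1))$. Since $T\le N$, this proves (8). ∎

The conclusion holds for all controllers simultaneously. It therefore covers controllers designed after the whole sequence $U_k$ is known.

## IV. Sparse Control Network Design

We now match Theorem 1 for every plant in $\mathcal P(N,\ell)$. Constants in this section depend only on $\ell$, except in Theorem 3.

The design rests on the fact that an arbitrarily long interval needs only $n$ scalar measurements and $n$ scalar input pulses. The controller then has $O(n^2)$ multiplications to perform in that interval, and it can spread them over the available links.

Fix a grid of step $h$. A *pulse* is a constant value of one input coordinate on one grid interval. A *sample* is the average of one output coordinate over one grid interval.

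**Lemma 3.** *There is $\tau_0=\tau_0(\ell)\in(0,1]$ with the following property. Let the plant belong to $\mathcal P(N,\ell)$, let $h\in[\tau_0/2,\tau_0]$, and let $L\ge\max\{1,\log N\}$ be a multiple of $h$. In each batch $[kL,(k+1)L)$ one can select at most $n$ pulses and $n$ samples. Pad their values with dummy coordinates to vectors $v_k,\eta_k\in\mathbb R^n$, and set all other inputs to zero. Then $x_k=x(kL)$ obeys*

$$
x_{k+1}=\mathsf A_kx_k+\mathsf B_kv_k,\qquad\eta_k=\mathsf C_kx_k+\mathsf D_kv_k, \tag{12}
$$

*and there are matrices $\mathsf K_k,\mathsf M_k$ with*

$$
\|\mathsf A_k+\mathsf B_k\mathsf K_k\|\le\rho,\qquad\|\mathsf A_k+\mathsf M_k\mathsf C_k\|\le\rho,\qquad\rho=\ell e^{-L/(2\ell)}. \tag{13}
$$

*All six matrices have norm at most $e^{CL}$.*

*Proof.* First keep all pulses and samples. Let $\bar A_j,\bar B_j,\bar C_j$ be the exact state, input and output matrices for the $j$th grid interval. Put $\bar K_j=h^{-1}\int K^\circ$ and $\bar M_j=\int M^\circ$, with integrals over that interval.

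By Assumption 1, the matrices $\bar A_j+\bar B_j\bar K_j$ and $\bar A_j+\bar M_j\bar C_j$ differ by at most $Ch^2$ from the corresponding one-step transition matrices in Assumption 2. The discrete Gronwall inequality bounds a product of $r$ consecutive matrices of either kind by

$$
\ell(e^{-h/\ell}+C\ell h^2)^r\le\ell e^{-rh/(2\ell)},
$$

provided $\tau_0$ is small.

Number the grid intervals of one batch $0,\dots,r-1$, and stack all pulses and samples. This gives a system of the form (12), with more than $n$ inputs and outputs in general. Let $\mathsf K_k$ map the initial state to the pulses generated by the feedback $\bar K_j$. Let the $j$th block column of $\mathsf M_k$ be

$$
(\bar A_{r-1}+\bar M_{r-1}\bar C_{r-1})\cdots(\bar A_{j+1}+\bar M_{j+1}\bar C_{j+1})\,\bar M_j.
$$

By telescoping, the two matrices in (13) are exactly the two closed-loop products. All norms are at most $e^{CL}$.

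Now choose, among the columns of $\mathsf B_k$, a basis $\mathsf B_k'$ of its range with maximal volume. Cramer's rule gives $\mathsf B_k=\mathsf B_k'\Xi$, where every entry of $\Xi$ has modulus at most one. Since $L\ge\log N$, we have $\|\Xi\|\le e^{CL}$. Replace $(\mathsf B_k,\mathsf K_k)$ by $(\mathsf B_k',\Xi\mathsf K_k)$.

In the same way, select rows so that $\mathsf C_k=\Xi'\mathsf C_k'$, and replace $(\mathsf C_k,\mathsf M_k)$ by $(\mathsf C_k',\mathsf M_k\Xi')$. Restrict $\mathsf D_k$ to the selected rows and columns, and pad with zeros. The products in (13) are unchanged. ∎

**Theorem 2.** *There is $\kappa_0=\kappa_0(\ell)$ with the following property. Let $N\ge2$, $1/N\le\tau\le\tau_0$ and $m\ge4\ell N$. Every plant in $\mathcal P(N,\ell)$ admits a controller in $\mathcal C(m,9\ell,\kappa_0,\tau)$ for which*

$$
\|\Phi_{\mathcal A}(t,s)\|\le N^C\exp\!\Big(C\frac{\tau N^2}{m}\Big)\,e^{-(t-s)/(4\ell)},\qquad t\ge s\ge0. \tag{14}
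$$

*The design uses the plant and the gains $K^\circ,M^\circ$ at most $C(\tau N^2/m+\log N)$ time units ahead.*

*Proof.* Put $h=\tau\lfloor\tau_0/\tau\rfloor$. Let $L$ be the least multiple of $2h$ with

$$
L\ge\max\big\{4\ell\log(6\ell),\ \log N,\ 2\tau\lceil12n^2/m\rceil\big\}.
$$

Then $L\le C(\tau N^2/m+\log N)$. Apply Lemma 3.

*Step 1: An ideal observer-controller.* Its state is $\zeta_k=(a_k,b_k,v_k)\in\mathbb R^{3n}$. With $\mathsf M_{-1}=0$ and $\hat x_k=a_k-\mathsf M_{k-1}b_k$, set

$$
\begin{aligned}
a_{k+1}&=(\mathsf A_k+\mathsf M_k\mathsf C_k)\hat x_k+(\mathsf B_k+\mathsf M_k\mathsf D_k)v_k,\\
v_{k+1}&=\mathsf K_{k+1}(\mathsf A_k\hat x_k+\mathsf B_kv_k),\\
b_{k+1}&=\eta_k.
\end{aligned} \tag{15}
$$

The first two lines apply a $2n\times3n$ matrix $\mathsf W_k$ to $\zeta_k$, and $\|\mathsf W_k\|\le e^{C_0L}$ for a constant $C_0$. They use no sample from the current batch. For $e_k=\hat x_k-x_k$ and $f_k=v_k-\mathsf K_kx_k$, substitution gives

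$$
\begin{aligned}
e_{k+1}&=(\mathsf A_k+\mathsf M_k\mathsf C_k)e_k,\\
f_{k+1}&=\mathsf K_{k+1}\mathsf A_ke_k,\\
x_{k+1}&=(\mathsf A_k+\mathsf B_k\mathsf K_k)x_k+\mathsf B_kf_k.
\end{aligned} \tag{16}
$$

*Step 2: A sparse implementation.* Use three banks of $3n$ scalar registers, with at most $9\ell$ registers at each node. Any unused controller coordinates are decoupled and decay at unit rate. In successive batches each bank is written, read and erased, and the three banks always have different roles. Put $\lambda_1=2(C_0+1)$, and let $\lambda$ be a constant chosen in Step 3. In batch $k$, do the following.

1. Hold the read bank constant, and call its content $\zeta_k$. Apply each selected pulse by connecting its $v$-register to the appropriate input, with gain one, on the appropriate grid interval.
2. Integrate each selected sample into its $b$-register in the write bank, with gain $1/h$.
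3. Divide the first half of the batch into slots of length $\tau$. Assign each of the $6n^2$ entries of $\mathsf W_k$ to a slot, with at most $m-2n$ entries per slot. During its slot, an entry $w$ connects its source register in the read bank to its target register in the write bank, with gain $w\tau^{-1}e^{-\lambda_1L/2}$.
4. In the second half of the batch, let the $a$- and $v$-registers of the write bank grow at rate $\lambda_1$.
5. Let the erase bank decay at rate $\lambda$ throughout the batch.

There are enough slots because $m-2n\ge m/2$. Items 1 and 2 use at most $2n$ links, and items 4 and 5 are local. Hence at most $m$ links are active at any time.

All switches occur at multiples of $\tau$. The gains in item 3 have modulus at most one, because $1/\tau\le N\le e^L$. Every block $\Theta_{ij}$ thus has bounded size and bounded entries, which defines $\kappa_0$.

*Step 3: Imperfect erasure.* Let $\zeta_k^+$ and $\zeta_k^-$ be the contents of the write and erase banks at time $kL$. Then

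$$
\zeta_{k+1}^-=\zeta_k,\qquad\zeta_{k+1}^+=e^{-\lambda L}\zeta_k^-.
$$

The vector $\zeta_{k+1}$ is given by (15), plus a linear function of $\zeta_k^+$ of norm at most $e^{\lambda_1L/2}$.

Use the six block coordinates $(\zeta^+,e,f,x,b,\zeta^-)$. This change of coordinates and its inverse have norm at most $e^{CL}$. By (16), the one-batch transition matrix is block lower triangular, except for the block $e^{-\lambda L}I$ in position $(1,6)$. Its diagonal blocks have norm at most $\rho$. Its lower blocks have norm at most $\Lambda=e^{C_1L}$, where $C_1$ does not depend on $\lambda$.

Multiply the $i$th block coordinate by $(\rho/\Lambda)^i$. Every block on or below the diagonal now has norm at most $\rho$. The corner block has norm $(\Lambda/\rho)^5e^{-\lambda L}$, which is also at most $\rho$ if we take $\lambda=5C_1+3/\ell$. The scaled transition matrix therefore has norm at most $6\rho\le e^{-L/(4\ell)}$. In the original coordinates,

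$$
\|\Phi_{\mathcal A}(kL,jL)\|\le e^{CL}e^{-(k-j)L/(4\ell)}.
$$

Within a batch, $\mathcal A(t)$ is block lower triangular in the order (erase bank, read bank, plant, write bank). Its diagonal blocks have norm at most $C$, and the others have norm at most $CN$. Variation of constants bounds every transition within a batch by $(1+CNL)^3e^{CL}$, which is again of the form $e^{CL}$. Combining these bounds gives (14).

Batch $k$ uses no data beyond the end of batch $k+1$, so the preview is at most $2L$. ∎

**Theorem 3 (Margin–sparsity tradeoff).** *Fix $\ell\ge\ell_0$, $q\ge9\ell$ and $\kappa\ge\max\{1,\kappa_0(\ell)\}$. There are $c,C>0$, depending only on $\ell,q,\kappa$, such that (1) holds whenever*

$$
N\ge16,\qquad m\ge4\ell N,\qquad1/N\le\tau\le\tau_0(\ell).
$$

*In particular, $\gamma^\star=\exp(-\Theta(\tau N^2/m))$ when $\tau N^2/m$ exceeds a sufficiently large multiple of $\log N$.*

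*Proof.* The upper bound in (1) follows from (14) and (6), with any extra controller coordinates decaying at unit rate. For the lower bound, choose a plant (7) for which the conclusion of Theorem 1 holds. Then use (5), together with $\bar a\le CN$ and $m+N\le2m$. ∎

## V. A Time-Invariant Example

Theorem 1 uses a coupling that keeps changing and a restriction on the update rate. Exponential peaking also arises in a purely time-invariant setting.

Consider $N$ identical stable subsystems coupled through their outputs:

$$
\dot x_i=A_0x_i+B_0\Big(u_i+\sum_jW_{ij}y_j\Big),\qquad y_i=C_0x_i, \tag{17}
$$

$$
A_0=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\qquad B_0=\begin{bmatrix}1\\0\end{bmatrix},\qquad C_0=\begin{bmatrix}-1&2\end{bmatrix},\qquad\|W\|\le64.
$$

Each subsystem has the transfer function $\psi(s)=(1-s)/(1+s)^2$. The dense feedback $u=-Wy$ gives $\|e^{\mathcal At}\|\le e^{-t/2}$.

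There are no decentralized fixed modes. Under $u=ky$ the poles solve $(1+s)^2=(\lambda+k)(1-s)$ for some eigenvalue $\lambda$ of $W$, and no $s$ is a pole for every $k$. By [3], dynamic controllers can therefore stabilize (17) with no links at all.

**Theorem 4.** *Let $N\ge16$ and $m,q\ge0$. Let $W=64U$, with $U$ Haar distributed on $O(N)$. With probability at least $1-2^{-cN^2}$, each of the following statements holds, with no restriction on the gains.*

*(a) Every stabilizing time-invariant controller (3) with local order $q$ and at most $m$ links has*

$$
\log\Gamma\ge\frac{cN^2}{(m+N)(q+1)^2}-C\log N.
$$

*(b) Every stabilizing time-invariant linear controller of any finite order, whose transfer matrix has at most $m$ nonzero off-diagonal entries, has*

$$
\log\Gamma\ge\frac{cN}{\sqrt{m+N}}-C\log N.
$$

*Proof.* Let $\mathcal K(s)=J+K(sI-F)^{-1}M$ be a stabilizing controller. The matrix $I-F$ is invertible. Otherwise, take $Fz=z\ne0$ and $x_i=(I-A_0)^{-1}B_0(Kz)_i$. Then $y=0$ because $\psi(1)=0$, and $(x,z)$ is a closed-loop eigenvector with eigenvalue one.

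Substitute $s=1-w/2$. Then $\psi=w/8+O(w^2)$, and $2/25\le|\psi|\le2/9$ on $|w|=1$. Put

$$
Y(w)=\big(I-\psi\,(W+\mathcal K)\big)^{-1}.
$$

The product $\psi Y$ is the Laplace transform of $(I\otimes C_0)\Phi_{xx}(t,0)(I\otimes B_0)$. It is analytic for $|w|\le1$, where its norm is at most $2\sqrt5\,\Gamma$. The function $Y$ is analytic at $w=0$ because $\mathcal K$ is. Hence $Y$ is analytic on the closed unit disc, with norm at most $56\Gamma$.

For $1\le T\le N/6$, let $\mathbf H$ and $\mathbf G$ be the block Toeplitz matrices, with $T+1$ block rows, formed from the Taylor coefficients of $\psi W$ and $\psi\mathcal K$. Both are strictly block lower triangular, and

$$
\|\mathbf H\|\le128/9<15,\qquad\|(I-\mathbf H-\mathbf G)^{-1}\|\le56\Gamma. \tag{18}
$$

We next prove an analogue of (11) for any fixed strictly block lower triangular $\mathbf G$. Let $p=\lfloor N/(6T)\rfloor$, and let $X_0$ be a fixed orthonormal $p$-frame. Let $X_k$ be block $(k,0)$ of $(I-\mathbf H-\mathbf G)^{-1}$ applied to $X_0$. For fixed scalars $\beta_j$ and fixed matrices $G_{kj}$,

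$$
X_{k+1}=8UX_k+\sum_{j<k}\beta_{k-j}UX_j+\sum_{j\le k}G_{kj}X_j.
$$

Let $\mathcal W_k$ be spanned by the columns of $X_0,\dots,X_k$, with $\mathcal W_{-1}=\{0\}$. Put $\widetilde X_k=P_{\mathcal W_{k-1}^\perp}X_k$.

Condition on $UX_0,\dots,UX_{k-1}$. This determines $X_0,\dots,X_k$ and the action of $U$ on $\mathcal W_{k-1}$. By induction and invariance of Haar measure, $U$ remains a uniformly random isometry from $\mathcal W_{k-1}^\perp$ onto $\mathcal V=(U\mathcal W_{k-1})^\perp$. Moreover,

$$
\widetilde X_{k+1}=P_{\mathcal W_k^\perp}(8U\widetilde X_k+V_k),
$$

where $V_k$ is determined by the conditioning. For $k<T$,

$$
\operatorname{codim}\mathcal V+\dim\mathcal W_k+2p\le(2T+1)p\le N/2.
$$

Lemma 1 applies as in Step 2 of Theorem 1 and gives $\mathbb E(\operatorname{vol}\widetilde X_T)^{-\nu}\le4^{-\nu pT}$. Since $\|\widetilde X_T\|\le\|X_T\|$ and $pT\ge N/12$,

$$
\Pr\big[\sigma_{\min}(I-\mathbf H-\mathbf G)\ge2^{-T}\big]\le2^{-\nu pT}\le2^{-N^2/96}. \tag{19}
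$$

For (a), put $D=(m+N)(q+1)^2$ and $T=\lfloor c_0N^2/D\rfloor$. For a fixed link set, $\mathbf G$ is a rational function of at most $D$ gains. Its denominator is $\det(I-F)^T$, and its degree is at most $TqN+2$.

For (b), put $T=\lfloor c_0N/\sqrt{m+N}\rfloor$ and $D=(m+N)T$. For a fixed pattern, $\mathbf G$ is linear in at most $D$ Taylor coefficients of $\mathcal K$.

In both cases $T\le N/6$ and $TD\le c_0N^2$, provided $c_0\le1/6$. If $T<\log_2N$, the claim follows from $\Gamma\ge1$. Otherwise, apply Lemma 2 and (19) to each of the at most $N^{2m}$ patterns. Except with probability $2^{CTD-N^2/96}$, which is at most $2^{-cN^2}$ for small $c_0$, every $\mathbf G$ under consideration has $\sigma_{\min}(I-\mathbf H-\mathbf G)<36\cdot2^{-T}$. By (18), $\Gamma\ge2^T/2016$. ∎

The exponent in (a) is attained up to a logarithmic factor by static feedback. The construction is a well-conditioned version of the reduction to controller canonical form [23].

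**Theorem 5.** *For every plant (17) and every $m$ with $2N\le m\le N^2$, there is a static feedback $u=Jy$ with at most $m$ links such that $\|J\|\le C(N^2/m)^3$ and*

$$
\|e^{\mathcal At}\|\le\exp\!\Big(C\frac{N^2}{m}\log\frac{2N^2}{m}\Big)\,e^{-t/4}.
$$

*Proof.* Let $r=\lfloor m/N\rfloor-1$ and $T=\lceil N/r\rceil\le4N^2/m$. Let $Z$ be the shift $Ze_j=e_{j+r}$, where $e_j=0$ for $j>N$. Its $T$th power vanishes. Put $\mu=1280T^3$ and $\hat A=Z+W/\mu$. Then $\|\hat A^k-Z^k\|\le1/(10T^2)$ for $k\le T$.

Let column $j+kr$ of the $N\times N$ matrix $R$ be $\hat A^ke_j$, for $1\le j\le r$ and $j+kr\le N$. Summing over the $T$ column blocks gives $\|R-I\|\le1/(10T)$, and hence $\|R^{-1}-I\|\le1/(9T)$.

Let row $i-kr$ of the $N\times N$ matrix $O$ be $e_i^\top R^{-1}\hat A^k$, for $N-r<i\le N$ and $i-kr\ge1$. Each of the $T$ row blocks differs from that of the identity by at most $1/(4T)$, so $\|O-I\|\le1/4$.

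By construction, $O\hat A-ZO$ vanishes outside its first $r$ rows. If $i-kr>r$ and $j\le r$, then

$$
O_{i-kr,\,j}=e_i^\top e_{j+kr}=0.
$$

Thus $O$ and $O^{-1}$ preserve $\operatorname{span}\{e_1,\dots,e_r\}$, and $\hat A-O^{-1}ZO$ also vanishes outside its first $r$ rows. The matrix

$$
J=\mu Z-\mu(\hat A-O^{-1}ZO)
$$

has norm at most $C\mu$ and at most $(r+1)N\le m$ nonzero entries. It satisfies $W+J=\mu O^{-1}ZO$.

The closed-loop matrix is therefore similar, with condition number at most $2$, to $I\otimes A_0+\mu Z\otimes B_0C_0$. The variation-of-constants series for the latter has only $T$ terms. Using $\|e^{A_0t}\|\le e^{-t/2}$, we obtain

$$
\|e^{\mathcal At}\|\le2e^{-t/2}\sum_{j<T}\frac{(\sqrt5\,\mu t)^j}{j!}\le2(4\sqrt5\,\mu)^Te^{-t/4}.\qquad∎
$$

## VI. Concluding Remarks

For LTV networks of arbitrary topology under linear switching controllers of bounded order and gain, the worst-case margin is governed by the single quantity $\tau N^2/m$. The converse concerns the plant's own transient, so a better Lyapunov function, a better link-selection algorithm or more accurate arithmetic cannot remove it. The design shows that sparse networks can keep a decay rate independent of $N$. A decay-rate specification alone can therefore hide an exponentially small margin.

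These are worst-case results, and the hard plants are densely coupled. We have not determined the constants in (1) or its behavior when $\tau N^2/m$ is below $\log N$. Also open are the corresponding tradeoffs for a prescribed sparse plant network, for nonlinear local controllers, for designs without preview, and for time-invariant plants under switching control.
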